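# Beyond Width: How Much Predictive Correlation Can Last-Layer Dropout and Shallow Mean-Field Networks Capture?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Sun and Grosse (2021) score predictive correlations by the cross-normalized log-likelihood (XLL), and find that dropout and mean-field networks have the worst average ranks. We determine how far such scores can be raised by *any* choice of width and parameters. We work in their synthetic model, a ReLU Gaussian process with $n$ Gaussian training inputs in dimension $d\to\infty$, with the oracle as reference and $d\le n\le d^2/\log^4d$.

On random test batches of fixed size, the best last-layer dropout network with nonnegative features gains asymptotically as much over independent predictions as the best ensemble of $4\log^2n$ members. At the benchmark's sample size $n=5d$, this is a $\Theta(\log^2d/d)$ fraction of the oracle's gain. One-hidden-layer mean-field ReLU networks can recover almost all of the oracle's gain when $d\ll n\ll d^{3/2}$, and almost none when $n\gg d^{3/2}$. We find the exact transition curve.

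For top-correlated batches from a test set of fixed size, the $O(\log^2d/d)$ bound persists when $n=O(d)$. When $n\gg d^{3/2}$, however, a model whose only random parameter is its output bias earns a constant fraction of the oracle's gain, provided the test set is large enough.

## 1 Introduction

A model can report good error bars at every input and still misjudge how its errors at different inputs are related. Wang, Sun and Grosse (2021) made this measurable. Their *cross-normalized log-likelihood* (XLL) replaces a model's means and variances by those of a reference, so that only its *posterior predictive correlations* (PPCs) are scored. Among seven methods on the UCI datasets, dropout had the worst average rank and mean-field variational inference the second worst.

An experiment cannot tell us whether such a ranking would survive wider networks or better training. Existing theory does not settle this either. Foong et al. (2020) restrict the *variance* functions of shallow dropout and mean-field networks, but XLL discards the variances. Rank arguments say nothing at unlimited width. One can observe that last-layer dropout on ReLU features never produces a negative correlation. But if the true correlations are symmetric about zero, this observation alone still allows half of the attainable gain.

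In this paper, we compute the supremum of XLL over three entire model families on the synthetic model of Wang et al., in high dimension and with the oracle as reference. We measure a model by its gain over predicting no correlation, and assume $d\le n\le d^2/\log^4d$.

On random batches, the answers have a common unit: the gain from one ideally chosen ensemble member. Last-layer dropout is worth $(4+o(1))\log^2n$ units, even if its nonnegative features are arbitrary functions chosen with full knowledge of the posterior. One-hidden-layer mean-field ReLU networks are worth $\Theta(d)$ units. The oracle is worth $\Theta(d+n^2/d^2)$ units. Each upper bound is matched by a construction.

We then study the top-correlated batches that Wang et al. use in practice. For $n=O(d)$, which includes their choice $n=5d$, last-layer dropout still earns only an $O(\log^2d/d)$ fraction of the oracle's gain. For $n\gg d^{3/2}$, we give an example in which the selection of batches rewards a model that predicts the same correlation for every pair of inputs.

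## 2 Setup

**Notations.** Let $\gamma=\mathcal N(0,I_d)$. The norms $\|\cdot\|_p$ of functions and kernels are taken under $\gamma$ and $\gamma\otimes\gamma$, and $\langle k,k'\rangle=\mathbb E[k(x,x')k'(x,x')]$. The noise level $\sigma>0$, batch size $b\ge2$ and test set size $N\ge b$ are fixed, and implied constants may depend on them. Throughout,
$$d\to\infty,\qquad d\le n\le d^2/\log^4d. \tag{1}$$

**The Benchmark.** Put $\tilde x=(x,1)/\sqrt{d+1}$. The prior is the centered Gaussian process with the infinite-width ReLU kernel
$$K(x,x')=\mathbb E_{w\sim\mathcal N(0,I_{d+1})}\big[(w\cdot\tilde x)_+(w\cdot\tilde x')_+\big].$$
Training inputs $z_1,\dots,z_n$ and test inputs are independent draws from $\gamma$. Observations carry independent $\mathcal N(0,\sigma^2)$ noise. Wang et al. take $n=5d$, $\sigma^2=0.01$, $b=5$ and $N=500$.

Let $\Sigma$ be the posterior covariance kernel. The true correlation between two distinct test observations is
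$$\rho(x,x')=\frac{\Sigma(x,x')}{v(x)v(x')},\qquad v(x)^2=\Sigma(x,x)+\sigma^2 .$$

### 2.1 Models

A candidate consists of a random function $f$ with covariance kernel $k$, and a noise variance $\sigma_f^2(x)\ge0$ that may depend on the input. Both may depend arbitrarily on the training data. We require positive total variance and write
$$c(x,x')=u(x)k(x,x')u(x'),\qquad u(x)=\big(k(x,x)+\sigma_f^2(x)\big)^{-1/2}.$$
We consider three families, with no limit on width.

**Last-Layer Dropout.** Here $f=a_0+\sum_ia_ih_i$. The $h_i\ge0$ are arbitrary deterministic measurable functions, and the $a_i$ are uncorrelated with finite variance. This includes Monte Carlo dropout (Gal and Ghahramani, 2016) on the last hidden layer of a ReLU network of any depth. In particular, it includes one-hidden-layer dropout whose inputs are not dropped. It also includes diagonal Gaussian last layers.

**Mean-Field Networks.** Here $f=a_0+\sum_ia_i(w_i\cdot(x,1))_+$, and all scalar parameters are independent with finite, possibly zero, variance. This includes one-hidden-layer Bayes by Backprop (Blundell et al., 2015).

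**Ensembles.** Here $f$ is uniform on $m$ arbitrary measurable functions.

### 2.2 Gain and Efficiency

For a batch $x_1,\dots,x_b$, let $G$ and $C$ be the matrices with unit diagonal and off-diagonal entries $\rho_{ij}=\rho(x_i,x_j)$ and $c_{ij}=c(x_i,x_j)$. We use the oracle as reference, which Wang et al. identify as the ideal choice. The expected XLL of the candidate, minus that of the identity matrix, is then
$$g(G,C)=\tfrac12\big(b-\operatorname{tr}(C^{-1}G)-\log\det C\big),$$
with $g=-\infty$ for singular $C$.

The *gain* of a candidate is $\binom b2^{-1}\mathbb E\,g(G,C)$, where the training data are fixed and the expectation is over the batch. Its *efficiency* is its gain divided by the oracle's. Writing $\mathrm{KL}(G\|C)$ for the divergence between centered Gaussians,
$$\text{efficiency}=1-\frac{\mathbb E\,\mathrm{KL}(G\|C)}{\mathbb E\,\mathrm{KL}(G\|I)} .$$
An upper bound on efficiency is therefore a lower bound on the LogDet divergence that XLL is designed to measure.

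We use two batch rules. A *random batch* consists of $b$ independent test inputs. For *top-correlated batches*, we draw $N$ test inputs, join each to the $b-1$ others with which it has the largest $|\rho|$, and average over the $N$ resulting batches. Ties are broken uniformly at random.

## 3 The Best Attainable XLL

### 3.1 If Batches Are Random: A Common Unit

Let $\bar v=\mathbb Ev(x)$, and define
$$\sigma_*^2=\sigma^2+\frac14-\frac1{2\pi},\qquad \lambda_*=\frac{\bar v^{-2}}{4d+(\sqrt n-\sqrt d)^2/\sigma_*^2},\qquad U=\frac{\lambda_*^2}2 .$$
Thus $U\asymp n^{-2}$. Under (1), with probability tending to one over the training inputs, the best gains on random batches are as follows. Theorem 1 in Appendix D gives the formal statement.

| Family | Supremum of gain, divided by $U$ |
|---|---|
| Ensembles, $1\ll m\ll d$ | $(1+o(1))\,m$ |
| Last-layer dropout | $(4+o(1))\log^2n$ |
| Mean-field networks | $\Theta(d)$, and $(1+o(1))\,d$ if $n\gg d$ |
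| Oracle | $\Theta(d+n^2/d^2)$ |

When $n\gg d$, the best mean-field efficiency is
$$(1+o(1))\Big(1+\frac{n^2}{8\pi^2\sigma_*^4d^3}\Big)^{-1}. \tag{2}$$

**Why a logarithm?** Dropout builds $c$ from nonnegative features. A nonnegative feature of mean one that is active with probability about $1/n$ has inner product at most about $\sqrt{2\log n}$ with a unit linear function. Rarer features carry too little mass, because $c(x,x)\le1$. A model with average correlation $\alpha$ thus earns at most about $2\alpha\lambda_*\log n$ from matching $\rho$, and it pays about $\alpha^2/2$ for that average. The optimum is $2\lambda_*^2\log^2n=4U\log^2n$.

**Why $d^{3/2}$?** The true correlation has a linear part of squared norm $\asymp d/n^2$. It also has an unlearned quadratic part of squared norm $\asymp1/d^2$, spread over $\asymp d^2$ directions. Mean-field covariances are built from features with only $d+1$ sign patterns, whatever the width. These suffice for a linear kernel but not for the quadratic part, which dominates once $n\gg d^{3/2}$.

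### 3.2 Do Top-Correlated Batches Change the Answer?

**The bound persists at the benchmark's sample size.** For $n=O(d)$, every last-layer dropout model has efficiency $O(\log^2d/d)$ on top-correlated batches. The reason is that the true correlations remain close to independent centered Gaussians after two test inputs are conditioned to lie in any sets of inverse-polynomial measure. Selection by absolute value then gives almost no information about signs.

**At larger sample sizes, selection reveals signs.** For $n\gg d^{3/2}$ within (1), the rescaled correlations behave like $\xi^2-1$ with $\xi$ standard normal. Those of large absolute value are positive. A model with only a random output bias then has a limiting efficiency that tends to $2/b$ as $N\to\infty$. This is $40\%$ for $b=5$ and $100\%$ for pairs, although the same model has efficiency at most $o(1)$ on random batches.

Theorem 2 in Appendix E states both results formally.

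## 4 Related Works

**Expressiveness of Approximate Posteriors.** The closest work is Foong et al. (2020). They prove width-independent restrictions on shallow predictive variances, and universality of means and variances with two hidden layers. Our Lemma 3 starts from a two-point version of their variance decomposition. Farquhar et al. (2020) study the correlations that depth gives to mean-field networks. Coker et al. (2022) show that, for odd activations, wide mean-field variational optima revert to the prior. Our bounds hold for every member of a family, however it is trained.

Hashimoto et al. (2026) show that shallow networks with certain monotone activations and centered independent units cannot approximate a one-dimensional exponential covariance arbitrarily well. Young (2026) gives rank obstructions for latent neural processes with linear decoders. We know of no earlier matching bounds on correlation scores at unlimited width.

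**Evaluating Joint Predictions.** Wang et al. (2021) bound the effect of imperfect reference marginals on XLL. Wen et al. (2021) relate joint predictions to decision quality, and Osband et al. (2022) compare methods empirically by joint log-loss.

**Techniques.** Our bound on nonnegative features is a form of the level-1 inequality (Talagrand, 1996; O'Donnell, 2014). Related ideas limit nonnegative factorizations in Fawzi (2018). The behavior of Gaussian inner products on large product sets is central to Chakrabarti and Regev (2012). That the nonlinear part of a kernel acts as extra noise goes back to El Karoui (2010) and was developed by Mei et al. (2022). We prove the version we need by the decoupling method in Vershynin (2012).

## 5 Conclusion

On this benchmark, no width or training procedure lets last-layer dropout on nonnegative features recover a constant fraction of the oracle's gain on random batches. Shallow mean-field networks meet a similar limit beyond $n\asymp d^{3/2}$.

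The results concern exact covariances and the oracle reference. They do not cover input dropout, several stochastic hidden layers, or active learning performance. They are also asymptotic, and do not predict the reported scores on low-dimensional datasets, where $4\log^2n$ exceeds $d$. For top-correlated batches with $n=O(d)$, we have not proved a matching construction.

## A Notation and Standard Facts

We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ for operator norms, and $\lambda_j$ for eigenvalues in decreasing order. Kernels are identified with integral operators on $L^2(\gamma)$, so that $\|k\|_2^2=\sum_j\lambda_j(k)^2$. The matrix $Z$ has rows $z_i$. The symbol $\xi$ denotes a standard normal variable, and $L_\varepsilon$ a constant that may depend on $\varepsilon$.

An event about test inputs holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $1/d$. A kernel is *small* if it is $o(1)$ w.o.p. We use the following facts.

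**(F1) Gaussian concentration** (Ledoux and Talagrand, 1991). An $L$-Lipschitz function of a standard Gaussian vector satisfies $\Pr(f-\mathbb Ef>s)\le e^{-s^2/2L^2}$. Hence $\|f-\mathbb Ef\|_p\lesssim L\sqrt p$. Also, a set of measure at least $d^{-20}$ has an $O(\sqrt{\log d})$-neighborhood of measure at least $1-d^{-10}$.

**(F2) Hypercontractivity** (O'Donnell, 2014). Gaussian polynomials of degree at most two satisfy $\|f\|_p\le(p-1)\|f\|_2$ for $p\ge2$. Standard normals with correlation $s$ satisfy $\mathbb E[f(\xi)f(\xi')]\le\|f\|_{1+|s|}^2$.

**(F3) Hanson–Wright** (Rudelson and Vershynin, 2013). For a standard Gaussian vector $y$, we have $|y^\top Ay-\operatorname{tr}A|\lesssim\sqrt s\|A\|_F+s\|A\|$ with probability at least $1-2e^{-s}$.

**(F4) Gaussian matrices** (Vershynin, 2012; Marchenko and Pastur, 1967). With probability at least $1-2e^{-s^2/2}$, all singular values of $Z$ lie within $\sqrt d+s$ of $\sqrt n$. If $n/d\to\zeta\in[1,\infty)$, the spectral distribution of $Z^\top Z/d$ converges in probability to a law whose support begins at $(\sqrt\zeta-1)^2$.

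**(F5) Independent rows** (Vershynin, 2012, Theorem 5.48). Suppose $A$ has at most $n$ rows and columns, and its rows $A_i$ are independent with common second-moment matrix $\Xi$. Then $\mathbb E\|A\|\lesssim(n\|\Xi\|)^{1/2}+(\log n\cdot\mathbb E\max_i|A_i|^2)^{1/2}$.

**(F6) Coupling** (Strassen, 1965). Suppose $\nu(F)\le\gamma(F^s)+\varepsilon$ for every closed $F$, where $F^s$ is its closed $s$-neighborhood. Then some coupling of $x\sim\nu$ and $y\sim\gamma$ has $\Pr(|x-y|>s)\le\varepsilon$.

**(F7) Spherical caps** (Ball, 1997). A uniform unit vector $w\in\mathbb R^D$ satisfies $\Pr(w_1>s)\le e^{-Ds^2/2}$ for $s\ge0$.

## B The Structure of the Oracle's Correlations

### B.1 The Prior

Let $r=|\tilde x|$, $r'=|\tilde x'|$ and $t=\tilde x\cdot\tilde x'/(rr')$. By Cho and Saul (2009), $K=rr'\kappa(t)$, where
$$\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}=\frac1{2\pi}+\frac t4+\sum_{j\ge1}\kappa_jt^{2j}.$$
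Since $\kappa''=(2\pi)^{-1}(1-t^2)^{-1/2}$, all $\kappa_j$ are positive and $\kappa_1=1/(4\pi)$. Since $\kappa(1)=1/2$, their sum is $\sigma_*^2-\sigma^2$. With $\kappa_0=\frac1{2\pi}+\frac{\kappa_1}{d+1}$, we have
$$K=\frac{x\cdot x'+1}{4(d+1)}+\kappa_0rr'+K_1,\qquad K_1=\kappa_1rr'\Big(t^2-\frac1{d+1}\Big)+rr'\sum_{j\ge2}\kappa_jt^{2j}. \tag{3}$$

Both terms of $K_1$ are positive semidefinite, so $K_1(x,x')=\langle V(x),V(x')\rangle$ for a Hilbert-valued map with $|V|\le r$. We claim that
$$\|\langle h,V\rangle\|_p\lesssim p|h|/d\qquad(2\le p\le d). \tag{4}$$
It suffices to treat the two terms separately, with $|h|=1$. By (F1), $\Pr(r<1/2)^{1/p}\le e^{-\Omega(d)/p}\lesssim(p/d)^2$.

For the first term, the features are a multiple of the traceless part of $\tilde x\tilde x^\top/r$. The functions in question are therefore $\tilde x^\top B\tilde x/r$, with $B$ symmetric and traceless and $\|B\|_F\le1$. The numerator has mean zero and variance at most $2/(d+1)^2$. We apply (F2) where $r\ge1/2$, and bound the function by $r$ elsewhere.

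Call the second term $K_2$. It satisfies $0\le K_2\le rr't^4$, which is at most $64(\tilde x\cdot\tilde x')^4$ when $r,r'\ge1/2$. Since $\|\tilde x\cdot\tilde x'\|_{4p}\lesssim\sqrt{p/d}$, we get $\|K_2\|_p\lesssim(p/d)^2$. Every unit linear functional $f$ of its features satisfies
$$(\mathbb E\psi f)^2\le\langle\psi\otimes\psi,K_2\rangle\le\|\psi\|_{p/(p-1)}^2\|K_2\|_p$$
for all bounded $\psi$. Duality gives (4).

Conditioning on one argument in (4) also gives $\|K_1\|_p\lesssim p/d$.

### B.2 The Posterior

**Lemma 1.** *With probability tending to one, $\rho(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a Hilbert-valued map $\Phi(x)=\phi_0+Tx+R(x)$, with $T$ linear, such that*
$$|\phi_0|+\|T\|\lesssim n^{-1/2},\qquad\|\langle h,R\rangle\|_p\lesssim p|h|/d\quad(2\le p\le d).$$
*Moreover, with $H=T^*T$, for these $p$ and all $\psi\in L^2(\gamma)$,*
$$\|\rho-x^\top Hx'\|_p\lesssim p/d, \tag{5}$$
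$$|\mathbb E[\psi R]|\lesssim\frac{\log d}d\|\psi\|_1+d^{-10}\|\psi\|_2 . \tag{6}$$

*Proof.* By (3), the prior has the feature map
$$\Psi(x)=\Big(\frac x{2\sqrt{d+1}},\ \frac1{2\sqrt{d+1}},\ \sqrt{\kappa_0}\,r(x),\ V(x)\Big).$$
By the definition of $K$, this map is $(d+1)^{-1/2}$-Lipschitz. Put $S=(I+\sigma^{-2}\sum_i\Psi(z_i)\otimes\Psi(z_i))^{-1/2}$. Then $\Sigma(x,x')=\langle S\Psi(x),S\Psi(x')\rangle$. We set
$$\Phi=\frac{S\Psi}v,\qquad \phi_0+Tx=\frac1{\bar v}\,S\Big(\frac x{2\sqrt{d+1}},\ \frac1{2\sqrt{d+1}},\ \sqrt{\kappa_0},\ 0\Big).$$
Note that $|\Phi|\le1$ and $\sigma\le\bar v\le(\sigma^2+1/2)^{1/2}$.

Consider
$$Y=\sup_{|h|\le1}\Big(\mathbb E|\langle h,\Psi\rangle|-\frac1n\sum_i|\langle h,\Psi(z_i)\rangle|\Big).$$
Symmetrization and contraction (Ledoux and Talagrand, 1991) give $\mathbb EY\lesssim\mathbb E|n^{-1}\sum_i\epsilon_i\Psi(z_i)|\le n^{-1/2}$, where the $\epsilon_i$ are independent random signs. Also, $Y$ is $(nd)^{-1/2}$-Lipschitz in $Z$. Thus $Y\lesssim n^{-1/2}$ with probability at least $1-e^{-d/2}$. We work on this event.

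Fix a unit vector $h$ and let $f=\langle Sh,\Psi\rangle$. The identity $|Sh|^2+\sigma^{-2}\sum_if(z_i)^2=1$ gives $\|f\|_1\le\sigma n^{-1/2}+Y\lesssim n^{-1/2}$.

Write $f=\theta\cdot x+f_0+f_1r+e$ according to the four blocks of $\Psi$. Then $|f_0|\le d^{-1/2}$ and $\|e\|_p\lesssim p/d$. Taking expectations shows $|f_1|\lesssim d^{-1/2}$. Since $\|r-1\|_p\lesssim\sqrt{p/d}$, the function $e'=e+f_1(r-1)$ also satisfies $\|e'\|_p\lesssim p/d$.

The Gaussian variable $f-e'=\bar v\langle h,\phi_0+Tx\rangle$ therefore has $L^1$ norm $O(n^{-1/2})$. This bounds its mean and standard deviation, and hence $|\phi_0|$ and $\|T\|$. Next,
$$\langle h,R\rangle=e'/\bar v+f\,(1/v-1/\bar v).$$
Both $f$ and $v=|(S\Psi,\sigma)|$ are $d^{-1/2}$-Lipschitz. By (F1), each factor in the last product has $L^{2p}$ norm $O(\sqrt{p/d})$. This proves the bound on $R$.

For (5), expand
$$\rho-x^\top Hx'=\langle\Phi(x),R(x')\rangle+\langle\Phi(x),\phi_0\rangle+\langle\phi_0,Tx'\rangle+\langle R(x),Tx'\rangle.$$
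Each term is $O(p/d)$ in $L^p$, by the preceding bounds together with $|\Phi|\le1$ and $\||Tx'|\|_p\lesssim1$.

For (6), take $p=20\log d$, and let $\Lambda=O(\log d/d)$ be at least $3\|\langle h,R\rangle\|_p$ for all unit $h$. The part of $\langle h,R\rangle$ where its absolute value exceeds $\Lambda$ has squared $L^2$ norm at most $\Lambda^23^{-p}\lesssim d^{-20}$. The remaining part is bounded by $\Lambda$. ∎

**Lemma 2.** *With probability tending to one, all eigenvalues of $H$ are $\Theta(1/n)$. For any given sequence $m_d=o(d)$, also $\lambda_j(H)=(1+o(1))\lambda_*$ uniformly over $3\le j\le m_d$. If $n/d\to\infty$, this holds for all $3\le j\le d$.*

*Proof.* Let $\Delta$ be the off-diagonal part of $[K_1(z_i,z_j)]$. For a uniformly random $J\subset\{1,\dots,n\}$, the block $\Delta_{J,J^c}$, padded with zeros, has mean $\Delta/4$. Hence $\mathbb E\|\Delta\|\le4\max_J\mathbb E\|\Delta_{J,J^c}\|$.

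Given the inputs outside $J$, the rows of this block are i.i.d. By (4), their second-moment matrix has norm at most $O(d^{-2})(\|\Delta\|+\max_ir(z_i)^2)$. Taking $p\asymp\log d$ in $\|K_1\|_p\lesssim p/d$ gives $\mathbb E\max_{i\ne j}\Delta_{ij}^2\lesssim\log^2d/d^2$. Also $\mathbb E\max_ir(z_i)^2\lesssim1$. Thus (F5) and Jensen's inequality give
$$\mathbb E\|\Delta\|\lesssim\frac{\sqrt n}d(1+\mathbb E\|\Delta\|)^{1/2}+\frac{\sqrt{n\log^3d}}d .$$
By (1), $\mathbb E\|\Delta\|\to0$. Since $\max_i|r(z_i)-1|\to0$ in probability, the matrix $Q_0=[K_1(z_i,z_j)]+\sigma^2I$ satisfies $\|Q_0-\sigma_*^2I\|\to0$ in probability.

The matrix $\bar v^2H$ is the posterior covariance of the coefficient of $x$ in the decomposition (3). Treating the other components as noise gives
$$\bar v^2H=\big(4(d+1)I+Z^\top Q^{-1}Z\big)^{-1},$$
where $Q-Q_0$ is positive semidefinite of rank at most two. Define $H_0$ by the same formula with $Q_0$. Then $H-H_0$ is also positive semidefinite of rank at most two, so $\lambda_j(H_0)\le\lambda_j(H)\le\lambda_{j-2}(H_0)$ for $j\ge3$.

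If $s_j$ is the $j$-th smallest singular value of $Z$, then
$$\lambda_j(H_0)=(1+o(1))\,\bar v^{-2}(4d+s_j^2/\sigma_*^2)^{-1}.$$
Apply (F4) along subsequences on which $n/d$ converges in $[1,\infty]$. This gives $s_j=\sqrt n-\sqrt d+o(\sqrt n)$ in the stated ranges of $j$. Finally, $s_d\lesssim\sqrt n$ gives $\lambda_d(H)\gtrsim1/n$, and Lemma 1 gives $\lambda_1(H)\lesssim1/n$. ∎

From now on we fix training inputs for which both lemmas hold. In particular, $\|H\|_F^2\asymp d/n^2$. By (F2) with $p=\log^2d$, the kernels $x^\top Ax'$ with $\|A\|_F\lesssim d^{-1/2}$ are small, uniformly in $A$. By (5), $\rho$ is small too.

## C From XLL to Kernel Approximation

### C.1 Sign Patterns

We say that a kernel *has $q$ sign patterns* if it equals $\sum_{j=1}^q\int\psi\otimes\psi\,d\pi_j(\psi)$, where each $\pi_j$ is a finite measure on a measurable family of functions satisfying $s_j\psi\ge0$ for one fixed $s_j:\mathbb R^d\to\{\pm1\}$.

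This property passes from $k$ to $c$, because $u>0$. For the decomposition of $c$ we write $\pi=\sum_j\pi_j$. It satisfies
$$\int\|\psi\|_2^2\,d\pi=\mathbb Ec(x,x)\le1,\qquad\langle c,\rho\rangle=\int|\mathbb E[\psi\Phi]|^2\,d\pi. \tag{7}$$

**Lemma 3.** *Last-layer dropout has one sign pattern, $s_1=1$. An ensemble has $m$. A mean-field network has $d+1$.*

*Proof.* For dropout, $k=\operatorname{Var}a_0+\sum_i(\operatorname{Var}a_i)\,h_i\otimes h_i$. For an ensemble, use the $m$ centered members.

The units of a mean-field network are independent, so it suffices to treat one unit $aF(x)$, where $F(x)=(w\cdot(x,1))_+$. Its covariance is
$$(\operatorname{Var}a)\,\mathbb E[F\otimes F]+(\mathbb Ea)^2\operatorname{Cov}F.$$
The first term has nonnegative features.

For the second, put $F_j=\mathbb E[F\mid w_1,\dots,w_j]$ and let $w_j'$ be an independent copy of $w_j$. Let $D_j$ be $F_j$ evaluated at $\max(w_j,w_j')$ minus $F_j$ evaluated at $\min(w_j,w_j')$, with $w_1,\dots,w_{j-1}$ unchanged. Orthogonality of martingale differences gives
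$$\operatorname{Cov}F=\tfrac12\sum_{j=1}^{d+1}\mathbb E[D_j\otimes D_j].$$
Since ReLU is nondecreasing, $D_j(x)\ge0$ when $x_j\ge0$ and $D_j(x)\le0$ when $x_j<0$. For the bias, $D_{d+1}\ge0$. ∎

### C.2 Upper and Lower Bounds on the Gain

A candidate's correlations need not be small, so a Taylor expansion of $g$ is not enough for upper bounds. Part (a) below applies to every candidate.

**Lemma 4.** *Fix $\varepsilon>0$ and let $d$ be large.*

*(a) Suppose $\langle c,\rho\rangle\le\langle c,\vartheta\rangle+\delta\|c\|_2+\delta^2$ for a small symmetric kernel $\vartheta$. Then the gain on random batches is at most $(\frac12+\varepsilon)\|\vartheta\|_2^2+L_\varepsilon\delta^2+d^{-10}$.*

*(b) Suppose $\sigma_f=1$, $k(x,x)\le\varepsilon$ w.o.p., and $k(x,x)\le d^{O(1)}(1+|x|^2)$ everywhere. Then the gain on random batches is at least $\langle c,\rho\rangle-(\frac12(1+\varepsilon)^2+o(1))\|k\|_2^2-d^{-10}$.*

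*Proof.* We may assume that $C$ is invertible. Put $A=C-I$ and $E=G-I$. From $C^{-1}=I-A+A^2C^{-1}$ and $\operatorname{tr}E=0$,
$$2g=\operatorname{tr}(AE)-\operatorname{tr}(A^2C^{-1}E)-\sum_\lambda\frac{1-\lambda+\lambda\log\lambda}\lambda,$$
where $\lambda\in(0,b]$ runs over the eigenvalues of $C$. By Taylor's theorem, the last numerator equals $(\lambda-1)^2/(2\zeta_\lambda)$ for some $\zeta_\lambda$ between $1$ and $\lambda$. Consequently,
$$g=\sum_{i<j}c_{ij}\rho_{ij}-\omega\sum_{i<j}c_{ij}^2, \tag{8}$$
where $\omega$ is a weighted average of the numbers $\lambda^{-1}\big(\frac1{2\zeta_\lambda}+e_\lambda\big)$, with $|e_\lambda|\le\|E\|$.

Let $a^2=\sum_{i<j}c_{ij}^2$, and suppose all $|\rho_{ij}|\le\eta\le1/(8b^2)$. Then $\omega\ge1/(4b^2)$ always, and $\omega=\frac12+O(a+\eta)$ when $a\le1/4$.

(a) Suppose also that all $|\vartheta_{ij}|\le\eta$, and put $y^2=\sum_{i<j}\vartheta_{ij}^2$. If $a\ge8b^2y$, then $ay-(\omega-\eta)a^2\le0$. Otherwise $a=O(\eta)$, and the same expression is at most $y^2/(4(\omega-\eta))=(\frac12+O(\eta))y^2$. For a sufficiently small constant $\eta=\eta(\varepsilon,b)$, Cauchy–Schwarz and (8) therefore give
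$$g\le\sum_{i<j}\Big[c_{ij}(\rho_{ij}-\vartheta_{ij})-\eta c_{ij}^2+(\tfrac12+\varepsilon)\vartheta_{ij}^2\Big]. \tag{9}$$

The conditions for (9) hold w.o.p. When they fail, its right side is still bounded below by a constant, while
$$g(G,C)\le g(G,G)=-\tfrac12\log\det G\le\sum_i\log\frac{v(x_i)}\sigma\lesssim\sum_ir(x_i)^2. \tag{10}$$
The exceptional event thus costs at most $d^{-10}$. Take expectations and use $\delta\|c\|_2-\eta\|c\|_2^2\le\delta^2/(4\eta)$.

(b) Unit noise gives $|c|\le|k|$ and $\lambda_{\min}(C)\ge(1+\max_ik(x_i,x_i))^{-1}$. Hence $\omega\le\frac12(1+\varepsilon)^2+o(1)$ w.o.p. Since $\det C\le1$, we always have
$$g\ge-\tfrac b2\big(1+\max_ik(x_i,x_i)\big). \tag{11}$$
This controls the exceptional event, and we take expectations in (8). ∎

## D Exact Limits for Random Batches

**Theorem 1.** *Assume (1), and use random batches with the oracle reference. With probability tending to one over the training inputs:*

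1. *The supremum of the gain over last-layer dropout models is $(4+o(1))U\log^2n$. One hidden ReLU layer and any given dropout rate in $(0,1)$ suffice to reach this value.*
2. *For a given sequence $m\to\infty$ with $m=o(d)$, the supremum over $m$-member ensembles is $(1+o(1))mU$.*
3. *The supremum over one-hidden-layer mean-field networks is $\Theta(dU)$. If $n/d\to\infty$, it is $(1+o(1))dU$.*
4. *The oracle's gain is $(1+o(1))\big(\frac12\|H\|_F^2+\frac1{16\pi^2\bar v^4d^2}\big)=\Theta\big((d+n^2/d^2)U\big)$.*

**Remark 1.** If $n/d\to\infty$, Lemma 2 gives $\frac12\|H\|_F^2=(1+o(1))dU$, and $\lambda_*=(1+o(1))\sigma_*^2/(\bar v^2n)$. Parts 3 and 4 then yield (2).

**Remark 2.** Independence of the masks matters. If the units $(x_j)_+$ and $(-x_j)_+$ share a mask and have opposite output weights, then $2d$ units realize any positive multiple of the kernel $x\cdot x'$. By Step 3 below, this network can have efficiency $1-o(1)$ for $d\ll n\ll d^{3/2}$. With independent masks, every width gives efficiency at most $O(\log^2d/d)$.

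*Proof.* Write $m_\psi=\mathbb E[\psi(x)x]$, so that
$$\mathbb E[\psi\Phi]=\phi_0\,\mathbb E\psi+Tm_\psi+\mathbb E[\psi R]. \tag{12}$$
Where $\varepsilon$ is left free, we let it tend to zero after $d\to\infty$.

**Step 1: upper bound for dropout.** Let $\beta^2=2\log n$. We have $\mathbb E(|\xi|-\beta)_+^2\le e^{-\beta^2/2}=1/n$. For a unit vector $w$, use $|w\cdot x|\le\beta+(|w\cdot x|-\beta)_+$. This gives
$$|m_\psi|\le\beta\|\psi\|_1+n^{-1/2}\|\psi\|_2.$$

Let $P$ project onto the top two eigenvectors of $H$. Then $|Tm_\psi|\le\|T\||Pm_\psi|+\lambda_3(H)^{1/2}|m_\psi|$. Both $|\phi_0|$ and $\log d/d$ are $o(\beta\sqrt{\lambda_*})$. Thus (6), (12) and Lemma 2 give
$$|\mathbb E[\psi\Phi]|^2\le(1+\varepsilon)\beta^2\lambda_*\|\psi\|_1^2+L_\varepsilon\Big(\frac{|Pm_\psi|^2}n+\frac{\|\psi\|_2^2}{n^2}\Big).$$

We integrate against $\pi$. Nonnegativity gives $\int\|\psi\|_1^2d\pi=\langle c,1\rangle$. Also $\int|Pm_\psi|^2d\pi=\langle c,x^\top Px'\rangle\le\sqrt2\|c\|_2$. By (7), Lemma 4(a) applies with the constant kernel $\vartheta=(1+\varepsilon)\beta^2\lambda_*$ and $\delta=L_\varepsilon/n$. The gain is at most $(1+o(1))\beta^4U=(4+o(1))U\log^2n$.

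**Step 2: upper bounds for ensembles and mean-field networks.** Suppose $c$ has $q$ sign patterns, and let $c^{(j)}=\int\psi\otimes\psi\,d\pi_j$. Then
$$\int\|\psi\|_1^2\,d\pi_j=\langle c^{(j)},s_j\otimes s_j\rangle\le\|c^{(j)}\|_2.$$
Positive semidefinite kernels have nonnegative inner products, so $\sum_j\|c^{(j)}\|_2^2\le\|c\|_2^2$. It follows that $\int\|\psi\|_1^2d\pi\le\sqrt q\,\|c\|_2$. We also have $\int(\mathbb E\psi)^2d\pi=\langle c,1\rangle\le\|c\|_2$.

Now let $P$ project onto the range of $\int m_\psi m_\psi^\top d\pi$. Then $\int|Tm_\psi|^2d\pi=\langle c,x^\top PHPx'\rangle$. Squaring (12) and using (6) and (7),
$$\langle c,\rho\rangle\le(1+\varepsilon)\langle c,x^\top PHPx'\rangle+L_\varepsilon\Big(\frac1n+\frac{\sqrt q\log^2d}{d^2}\Big)\|c\|_2+L_\varepsilon d^{-20}.$$
By (1), $\log^2d/d^2=o(1/n)$. If $q\to\infty$, Lemma 4(a) bounds the gain by
$$(\tfrac12+o(1))\|PHP\|_F^2+o(qU).$$

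For ensembles, $q=m$ and $P$ has rank at most $m$. Interlacing and Lemma 2 give $\|PHP\|_F^2\le(1+o(1))m\lambda_*^2$. For mean-field networks, $q=d+1$ and $\|PHP\|_F\le\|H\|_F$. These are the upper bounds in parts 2 and 3.

**Step 3: constructions for ensembles and mean-field networks.** Let $P$ project onto the top $D$ orthonormal eigenvectors $w_1,\dots,w_D$ of $H$. Take $k=\alpha x^\top Px'$ with $\alpha=O(1/n)$, and unit noise. Then $\|k\|_2^2=\alpha^2D$.

The features of $c$ are $\psi_j=\sqrt\alpha\,(w_j\cdot x)u(x)$. By symmetry, $\mathbb E\psi_j=0$ and $m_{\psi_j}=\sqrt\alpha\,\mathbb E[(w_j\cdot x)^2u]\,w_j$. Lemma 1 with $p=2$ gives $|\mathbb E[\psi_jR]|\lesssim\sqrt\alpha/d=o(\sqrt{\alpha/n})$. If $k(x,x)\le\varepsilon$ w.o.p., then (7), (12) and Lemma 4(b) bound the gain below by
$$\frac{1-o(1)}{1+\varepsilon}\,\alpha\sum_{j\le D}\lambda_j(H)-\Big(\frac{(1+\varepsilon)^2}2+o(1)\Big)\alpha^2D-d^{-10}.$$

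By (F3), $k(x,x)\lesssim\alpha(D+\log^2d)$ w.o.p. We make three choices.

- For ensembles, take $D=m-1$ and $\alpha=\lambda_*$. The gain is at least $(1-o(1))mU$.
- For mean-field networks with $n/d\to\infty$, take $D=d$ and $\alpha=\lambda_*$. The gain is at least $(1-o(1))dU$.
- For mean-field networks in general, take $D=d$, $\varepsilon=1$, and $\alpha$ a sufficiently small constant multiple of $1/n$. The gain is $\Omega(dU)$.

The ensemble kernel is realized by $m$ linear functions whose coefficients form a centered regular simplex in the range of $P$. The kernel $\alpha x\cdot x'$ is the limit, as $B\to\infty$, of the covariance of $(w\cdot x+B)_+$ with $w\sim\mathcal N(0,\alpha I)$. The variances along this limit are at most $\alpha|x|^2$. The gains therefore converge, by (10), (11) and dominated convergence.

**Step 4: construction for dropout.** Fix $\varepsilon\in(0,1)$. Let $P$ project onto the top $D=\lfloor\sqrt d\rfloor$ eigenvectors of $H$, and let $w$ be a uniform unit vector in its range. Define
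$$\beta^2=2(1-\varepsilon)\log n,\qquad\mu=\mathbb E(\xi-\beta)_+,\qquad\varphi(s)=\frac{(s-\beta)_+}\mu,\qquad\alpha=\beta^2\lambda_*.$$
Take unit noise and
$$k(x,x')=\alpha\,\mathbb E_w[\varphi(w\cdot x)\varphi(w\cdot x')].$$
We have $\mu\ge\Pr(\xi>\beta+1)=n^{-(1-\varepsilon)-o(1)}$. Hence $\mathbb E\varphi(\xi)=1$, $\mathbb E\varphi(\xi)^2\le e^{-\beta^2/2}/\mu^2\le n$, and $k(x,x)\le d^{O(1)}|x|^2$. We estimate the three quantities in Lemma 4(b).

*The diagonal.* By (F3), $|Px|^2\le(1+o(1))D$ w.o.p. For such $x$, integrating the tail bound (F7) gives $\mathbb E_w(w\cdot x-\beta)_+^2\lesssim e^{-(1-o(1))\beta^2/2}$. Thus $k(x,x)\le n^{-\varepsilon+o(1)}$ w.o.p.

*The norm.* For $0\le s\le1$, Jensen's inequality under the density $\varphi$ gives $\mathbb E\varphi^{1+s}\le(\mathbb E\varphi^2)^s\le n^s$. With $w'$ an independent copy of $w$, (F2) yields
$$\|k\|_2^2=\alpha^2\,\mathbb E_{w,w'}\big(\mathbb E_x[\varphi(w\cdot x)\varphi(w'\cdot x)]\big)^2\le\alpha^2\,\mathbb E\,n^{4|w\cdot w'|}=(1+o(1))\alpha^2.$$
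The last step follows from (F7) by splitting at $|w\cdot w'|=D^{-1/4}$.

*The inner product.* Put $\psi=\varphi(w\cdot x)u(x)$. Since $u=1-o(1)$ w.o.p. and $\mathbb E\varphi^2\le n$, we have $\mathbb E\psi=1-o(1)$. The function $u$ depends only on $|Px|$, so $\psi$ is invariant under $x\mapsto2(w\cdot x)w-x$. Thus $m_\psi$ is parallel to $w$, and its length is at least $\beta\,\mathbb E\psi$. Now (6), (12) and Lemma 2 give
$$|\mathbb E[\psi\Phi]|\ge(1-o(1))\beta\lambda_D(H)^{1/2}-O(n^{-1/2})=(1-o(1))\sqrt\alpha,$$
uniformly in $w$. Therefore $\langle c,\rho\rangle\ge(1-o(1))\alpha^2$.

Lemma 4(b), applied with an arbitrarily small bound on the diagonal, gives a gain of at least $(\frac12-o(1))\alpha^2=(4-o(1))(1-\varepsilon)^2U\log^2n$.

Finally, for fixed $d$, approximate the law of $w$ weakly by finitely supported laws on the same sphere. The gains converge by (10), (11) and dominated convergence. Each approximating kernel is the covariance of a finite dropout network with units $(w_i\cdot x-\beta)_+$, at any rate in $(0,1)$, after scaling the output weights. This completes part 1.

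**Step 5: the oracle.** By (8) and (10), the oracle's gain is $(\frac12+o(1))\|\rho\|_2^2+O(d^{-10})$. We split $\|\rho\|_2^2=\sum_j\lambda_j(\rho)^2$ at $j=d+2$.

The $\lambda_j(\rho)$ are the squared singular values of the map $h\mapsto\langle h,\Phi\rangle$ into $L^2(\gamma)$. Removing $R$ changes each singular value by $O(1/d)=o(n^{-1/2})$. After its removal, the nonzero squared singular values are the nonzero eigenvalues of the Gram matrix of $\phi_0$ and the $d$ columns of $T$. That matrix has norm $O(1/n)$ and squared Frobenius norm $\|H\|_F^2+O(n^{-2})$. Hence
$$\sum_{j\le d+2}\lambda_j(\rho)^2=(1+o(1))\|H\|_F^2.$$

Put $\rho_1=K_1/(v\otimes v)$. By (4), $\|\rho_1\|\lesssim d^{-2}$. We obtain $\rho$ from $\rho_1$ by adding a positive semidefinite kernel of rank at most $d+2$ and subtracting one of rank at most $n$. Thus $\lambda_{j+n}(\rho_1)\le\lambda_j(\rho)\le\lambda_{j-d-2}(\rho_1)$ for $j>d+2$, and
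$$\sum_{j>d+2}\lambda_j(\rho)^2=\|\rho_1\|_2^2+O(n/d^4).$$

As $d\to\infty$, $\sqrt d\,t\to\xi$ in distribution, while $r\to1$ and $v/\bar v\to1$ in probability. By (3), $4\pi\bar v^2d\,\rho_1\to\xi^2-1$ in distribution. Its $L^4$ norm is bounded and $\mathbb E(\xi^2-1)^2=2$. Therefore $\|\rho_1\|_2^2=(1+o(1))/(8\pi^2\bar v^4d^2)$, which proves part 4. ∎

## E Limits for Top-Correlated Batches

**Theorem 2.** *Assume (1), fix $N\ge b$, and use top-correlated batches with the oracle reference. With probability tending to one over the training inputs:*

1. *If $n=O(d)$, every last-layer dropout model has efficiency at most $O(\log^2d/d)$.*
2. *If $n/d^{3/2}\to\infty$ and $N$ is sufficiently large, some model whose only random parameter is its output bias has efficiency $e_{N,b}+o(1)$, where $\lim_{N\to\infty}e_{N,b}=2/b$.*

**Remark 3.** The model in part 2 belongs to the last-layer dropout family. Part 1 therefore cannot extend to the whole range (1).

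*Proof.* Let $W$ be $\binom N2/\binom b2$ times the fraction of the $N$ batches that contain both $x_1$ and $x_2$, averaged over tie-breaking. It is a bounded function of the ordering of the $|\rho_{ij}|$. By exchangeability, the expected average of a symmetric kernel $F$ over the pairs in a batch is $\mathbb E[WF(x_1,x_2)]$. In particular, $\mathbb EW=1$.

**Part 1.** Here $\|H\|\asymp1/d$ and $\|H\|_F\asymp d^{-1/2}$. We first show that, for some $\alpha=O(\log d/d)$,
$$\mathbb E[\mathbf 1_A(x_1)\mathbf 1_{A'}(x_2)\,W(\rho_{12}-\alpha)]\le0\qquad\text{whenever }\gamma(A),\gamma(A')\ge d^{-10}. \tag{13}$$

Condition on $x_1\in A$ and $x_2\in A'$. The test inputs remain independent, and their joint density with respect to $\gamma^{\otimes N}$ is at most $d^{20}$. Each of the next three estimates holds for all $i<j$ outside an event of conditional probability $O(d^{-10})$.

First, (5) with $p=30\log d$ gives $\rho_{ij}=x_i^\top Hx_j+O(\log d/d)$.

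Second, a set of conditional probability at least $d^{-10}$ for $x_i$ has Gaussian measure at least $d^{-20}$. By (F1) and (F6), we can couple $x_i$ with $y_i\sim\gamma$ so that $|x_i-y_i|\lesssim\sqrt{\log d}$, except with probability $d^{-10}$. We take the pairs $(x_i,y_i)$ independent and write
$$x_i^\top Hx_j-y_i^\top Hy_j=(x_i-y_i)^\top Hx_j+y_i^\top H(x_j-y_j).$$
Each term pairs a vector of length $O(\sqrt{\log d}/d)$ with an independent vector whose density with respect to $\gamma$ is at most $d^{10}$. By the Gaussian tail bound, both terms are $O(\log d/d)$.

Third, let $\Gamma_j=[y_i^\top H^2y_{i'}]_{i,i'<j}$, and define
$$(\xi_{ij})_{i<j}=\Gamma_j^{-1/2}(y_i^\top Hy_j)_{i<j}.$$
Given $y_1,\dots,y_{j-1}$, this vector is standard Gaussian. So all the $\xi_{ij}$ are independent standard normals. By (F3), $\Gamma_j=\|H\|_F^2(I+O(\sqrt{\log d/d}))$. Also $|\xi_{ij}|\lesssim\sqrt{\log d}$. Thus $y_i^\top Hy_j=\|H\|_F\,\xi_{ij}+O(\log d/d)$.

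Together these give $|\rho_{ij}/\|H\|_F-\xi_{ij}|\le\eta$ for some $\eta=O(\log d/\sqrt d)$. Let $W(\xi)$ be the weight computed from the $\xi_{ij}$. Outside the exceptional events, $W=W(\xi)$ unless two of the $|\xi_{ij}|$ lie within $2\eta$ of each other. This last event $B$ satisfies $\mathbb E[(1+|\xi_{12}|)\mathbf 1_B]\lesssim\eta$, because each $|\xi_{ij}|$ has a bounded density.

Since $W(\xi)$ depends only on absolute values, $\mathbb E[W(\xi)\xi_{12}]=0$. Also $\mathbb EW(\xi)=1$. Under the conditioning, we conclude that
$$\mathbb E[W\rho_{12}]=O(\log d/d),\qquad\mathbb EW=1-o(1),$$
uniformly in $A$ and $A'$. This proves (13).

Now let $\psi\ge0$ lie in $L^2(\gamma)$. Put $s_0=\sup\{s\ge0:\gamma(\psi>s)\ge d^{-10}\}$, with $s_0=0$ if this set is empty. The function $\min(\psi,s_0)$ is an integral of indicators of sets to which (13) applies. The remainder $(\psi-s_0)_+$ is supported on a set of measure at most $d^{-10}$, so its $L^1$ norm is at most $d^{-5}\|\psi\|_2$. Therefore
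$$\mathbb E[\psi(x_1)\psi(x_2)W(\rho_{12}-\alpha)]\le O(d^{-5})\|\psi\|_2^2 .$$
By Lemma 3 and (7), $\mathbb E[Wc_{12}(\rho_{12}-\alpha)]\le O(d^{-5})$.

Apply (9) to every batch with the constant kernel $\vartheta=\alpha$, and use (10) on the exceptional event. The gain is at most $\alpha^2+O(d^{-5})\lesssim\log^2d/d^2$.

The batch of $x_1$ contains a pair whose correlation is at least $|\rho_{12}|$ in absolute value. By Fischer's determinant inequality, its oracle value is at least $-\frac12\log(1-\rho_{12}^2)\ge\rho_{12}^2/2$. Hence the oracle's gain is $\Omega(\|\rho\|_2^2)=\Omega(1/d)$, and part 1 follows.

**Part 2.** Now $\|H\|_F^2=o(d^{-2})$, so Step 5 above gives $\|\rho\|_2^2=\|\rho_1\|_2^2+o(d^{-2})$. Since $\rho-\rho_1$ has rank $O(n)$,
$$|\langle\rho-\rho_1,\rho_1\rangle|\lesssim\sqrt n\,\|\rho-\rho_1\|_2\|\rho_1\|\lesssim\sqrt n/d^3=o(d^{-2}).$$
Expanding the square gives $\|\rho-\rho_1\|_2=o(1/d)$.

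By the multivariate central limit theorem, the variables $x_i\cdot x_j/\sqrt d$ for $i<j$ converge jointly to independent standard normals $\xi_{ij}$. As in Step 5, it follows that
$$(4\pi\bar v^2d\,\rho_{ij})_{i<j}\ \longrightarrow\ (Y_{ij})_{i<j},\qquad Y_{ij}=\xi_{ij}^2-1,$$
in distribution, with uniformly integrable squares. The limit almost surely has no ties. Thus
$$\mathbb E[W(4\pi\bar v^2d\,\rho_{12})^\ell]\to\mu_\ell:=\mathbb E[W(Y)Y_{12}^\ell]\qquad(\ell=1,2).$$

To evaluate $\mu_\ell$, consider the batch of $x_1$ in the limiting array. A fraction $2/b$ of its pairs contain $x_1$. Their values are the $b-1$ largest in absolute value among $N-1$ independent copies of $\xi^2-1$. By Gaussian tail estimates, each of these divided by $2\log N$ tends to $1$ in $L^2$ as $N\to\infty$. The entries not involving $x_1$ are independent of the selection, and have mean $0$ and second moment $2$. Hence, as $N\to\infty$,
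$$\mu_\ell=(1+o(1))\,\frac2b\,(2\log N)^\ell.$$

Fix $N$ large enough that $\mu_1>0$. Take unit noise, and choose the variance of the output bias so that $c\equiv\mu_1/(4\pi\bar v^2d)$. For both this model and the oracle, (8) holds with $\omega=\frac12+o(1)$ w.o.p., and (10) and (11) control the exceptional event. After multiplication by $2(4\pi\bar v^2d)^2$, their gains tend to $\mu_1^2$ and $\mu_2$ respectively. The efficiency therefore tends to $e_{N,b}=\mu_1^2/\mu_2$, and $e_{N,b}\to2/b$ as $N\to\infty$. ∎
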